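# A Safe Control Algorithm with Logarithmic Regret against All Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that controls an unknown linear system and must keep the state and the input inside a convex set on every round. In more than one dimension, the best published regret bound is $\tilde O(T^{2/3})$. It holds against linear controllers, with safety guaranteed only with high probability. We assume that the noise has a known density that is bounded above and below on a convex body, as uniform and truncated Gaussian noise do. We give an algorithm that never violates the constraints and has expected regret $O(\log T)$ against the best of all safe causal policies, in any dimension and for any Lipschitz cost. The coefficient of $\log T$ is proportional to a peak-to-mean ratio of the optimal policy, which is finite for every system. A lower bound shows that both the logarithm and this ratio are needed, even for quadratic costs and for learners that may be unsafe with probability $1/T$.

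## 1 Introduction

We consider the online control of a linear system under hard constraints. On each round the learner sees the state, applies an input and pays a cost. The next state is an unknown linear function of the state and the input, plus bounded noise. The learner wants a low total cost, and it has to satisfy the constraints from the first round onward.

In symbols, $x_{t+1}=Ax_t+Bu_t+w_t$, where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are i.i.d. The matrix $\theta=[A\ B]$ is unknown. The pair $z_t=(x_t,u_t)$ must lie in a given set $\mathcal Z$ and costs $c(z_t)$. For quadratic $c$ this is the constrained linear quadratic regulator.

Learning in this model was studied by Dean et al. (2019). Li et al. (2021) proved a regret of $\tilde O(T^{2/3})$ against the best safe linear controller, and left more general benchmarks open. Schiffer and Janson (2024, 2025) obtained $\tilde O(\sqrt T)$ for scalar systems, against truncated linear controllers. These algorithms are safe with high probability. Hutchinson et al. (2026) obtained $\tilde O(\sqrt T)$ in any dimension against linear controllers, after replacing hard constraints by chance constraints and bounded noise by Gaussian noise. To our knowledge, the published literature does not determine the optimal regret under hard constraints in general dimension.

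The rate $\sqrt T$ has been the target because of lower bounds for unconstrained control (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2024). Those bounds need noise with finite Fisher information. They do not cover uniform or truncated Gaussian noise, whose densities jump at the boundary of the support.

We show that for such noise the optimal order is $\log T$. Our algorithm uses only conclusions that hold with certainty: a model that would require a noise value outside the support is wrong. As a result, it is safe for every noise sequence. It competes with all safe policies, including nonlinear and history-dependent ones, and it does not need the horizon. Unlike the algorithm of Li et al. (2021), it needs the noise density and is not claimed to run in polynomial time.

Keeping all consistent models is known as set-membership estimation (Bai et al., 1998), and is standard in robust adaptive predictive control (Lorenzen et al., 2019). Li et al. (2024) proved an estimation error of $\tilde O(1/T)$ under persistent excitation, which a controller with logarithmic regret cannot generally afford. In resource allocation, Dagan and Crammer (2018) used bounds that hold with certainty to remove the logarithmic factor that confidence intervals introduce. We plan by robust dynamic programming (Bertsekas and Rhodes, 1971; Iyengar, 2005). Our analysis mixes a policy with a safe one, as Hutchinson et al. (2026) do, and changes the mixture gradually, as Li et al. (2021) do.

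## 2 Scalar Problem

An elementary example shows where the logarithm comes from. Let $x_1=0$ and $x_{t+1}=bu_t+w_t$, with $w_t$ uniform on $[-1,1]$ and $b\in[1,2]$ unknown. The constraint is $|x_t|\le 2$ and the cost is $(1-u_t)^2$. An input is safe exactly when $|u_t|\le 1/b$, so the best input is $1/b$.

The learner keeps an upper bound $\bar b_t$ on $b$, starting from $\bar b_1=2$. It plays $u_t=1/\bar b_t$ and sets
$$\bar b_{t+1}=\min\{\bar b_t,\ (x_{t+1}+1)/u_t\}.$$

**Theorem 1.** *This learner is always safe, and its expected cost over $T$ rounds is at most $T(1-1/b)^2+4(\log T+1)$.*

The proof is in App. A. It uses two facts: $\bar b_t$ is never below $b$, and after $t$ rounds some noise value has typically come within $O(1/t)$ of $-1$.

This example has no memory, and its most aggressive safe input is also its most informative one. Neither property holds in general.

## 3 Multi-Dimensional Problem

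The set $\mathcal Z\subset\mathbb R^{n+m}$ is compact and convex, and $c$ is Lipschitz on it. Both are known. After rescaling, $\mathcal Z$ lies in the Euclidean unit ball $\mathbb B$, and $c$ is 1-Lipschitz with values in $[0,2]$. We write $|\cdot|$ for the Euclidean norm. Norms and diameters of matrices refer to the operator norm.

The learner knows a compact convex set $\Theta\ni\theta$ of dimension $D\ge1$. Let $M\ge 1$ bound the norms of its members.

**Assumption 1 (the zero input is strictly safe).** There are a known compact convex set $\mathcal X_0\ni x_1$ and a known $\sigma\in(0,1]$ such that, for all $[A'\ B']\in\Theta$,
$$A'\mathcal X_0+\mathcal W+\sigma\mathbb B\subseteq\mathcal X_0,\qquad \mathcal X_0\times\sigma\mathbb B\subseteq\mathcal Z .$$
Here $\mathcal W$ is the support of the noise.

**Assumption 2 (noise).** The set $\mathcal W$ is a convex body. The noise has a known density, which lies between two positive constants on $\mathcal W$.

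Assumption 2 provides a constant $q\in(0,1]$ such that, for all $|e|\le 2M$, $r>0$, $v\in\mathbb R^n$ and $a\in\mathbb R$ (see App. B.1),
$$\Pr[w+e\notin\mathcal W]\ge q|e|,\qquad \Pr[\operatorname{dist}(w,\partial\mathcal W)\le r]\le r/q,\qquad \mathbb E|v\cdot w+a|\ge q|v|. \tag{1}$$

**Remark 1.** A known strictly safe controller $u=K_0x$ can replace the zero input, by a linear change of coordinates. It also suffices that the zero input be stable and strictly safe for the true system alone, with known constants. App. B.7 constructs $\Theta$ and $\mathcal X_0$ in that case.

We describe the benchmark by occupation measures (Hernández-Lerma and Lasserre, 1996). Let $\mathcal M(\theta)$ be the set of probability measures $\mu$ on $\mathcal Z$ with the following property: if $z=(x,u)\sim\mu$ and $w$ is independent noise, then $\theta z+w$ has the same law as $x$. Define
$$J(\mu)=\int c\,d\mu,\qquad J^*(\theta)=\min_{\mu\in\mathcal M(\theta)}J(\mu).$$
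By Lemma 5 below, $J^*(\theta)$ is the lowest long-run average cost of any causal policy that knows $\theta$ and is almost surely safe. The *regret* is
$$R_T(\theta)=\mathbb E\sum_{t=1}^T c(z_t)-TJ^*(\theta).$$

Our bounds involve one property of the benchmark. The *peak-to-mean ratio* $\Lambda(\mu)$ is the least $\Lambda\ge 1$ such that
$$\max_{z\in\operatorname{supp}\mu}|v\cdot z|\le\Lambda\int|v\cdot z|\,d\mu(z)\qquad\text{for all }v\in\mathbb R^{n+m}.$$
It is always finite, because the maximum and the integral are seminorms in $v$ with the same kernel. In particular, $\mu$ need not excite every direction. Let $\Lambda^*(\theta)$ be the infimum of $\Lambda(\mu)$ over the optimal $\mu\in\mathcal M(\theta)$.

**Our Contribution:** The algorithm of Fig. 1 has two modes. The *fixed* mode receives a parameter $\lambda\ge1$, and the *adaptive* mode chooses this parameter itself.

**Theorem 2.** *Under Assumptions 1 and 2 there is a constant $C$, polynomial in $n,m,M,1/\sigma$ and $1/q$, such that the following hold for all $\theta\in\Theta$ and $T\ge2$.*

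*(a) In both modes, $z_t\in\mathcal Z$ for every $t$ and every noise sequence in $\mathcal W$.*

*(b) In the fixed mode, every $\mu\in\mathcal M(\theta)$ with $\Lambda(\mu)\le\lambda$ satisfies*
$$\mathbb E\sum_{t=1}^Tc(z_t)\le TJ(\mu)+C\lambda\log T .$$
*With $\lambda=1/q$, the regret against the long-run cost of every safe linear controller is at most $(C/q)\log T$.*

*(c) In the adaptive mode, there is a finite $C_\theta$, independent of $T$, such that*
$$R_T(\theta)\le C\Lambda^*(\theta)\log T+C_\theta .$$

Part (b) covers the benchmark of Li et al. (2021). Under our assumptions it replaces $\tilde O(T^{2/3})$ by $O(\log T)$, uniformly over $\Theta$. Part (c) covers all policies. Our next result shows that its leading term has the right order in both $T$ and $\Lambda^*$.

**Theorem 3.** *There is a problem satisfying Assumptions 1 and 2 with $n=4$, $m=2$, box constraints, uniform noise on a centered cube, cost $x^\top Qx+|u|^2$ with $Q\succeq0$, and $\Theta=\{\theta_b:0\le b\le1\}$, for which the following hold with absolute constants $c_0,C_0,T_0>0$.*

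*(a) $\Lambda^*(\theta_b)\le C_0/b$ for all $b>0$.*

*(b) Let $0<\beta\le1/2$ and $T\ge T_0\beta^{-4}$. Suppose that a learner respects the input bounds and, under every model in $\Theta$, leaves $\mathcal Z$ during the first $T$ rounds with probability at most $1/T$. Then*
$$\sup_{b\in[\beta,2\beta]}R_T(\theta_b)\ge \frac{c_0}{\beta}\log T .$$

Taking $\beta$ of order $T^{-1/4}$ shows that the worst regret over $\Theta$ is $\Omega(T^{1/4})$. Thus no logarithmic bound against all policies can be uniform in $\theta$.

The proof is in App. C. The system has an emergency actuator of unknown strength $b$, which the optimal policy uses on a fraction of order $b$ of the rounds. After $t$ rounds, $b$ is therefore known only to within about $1/(bt)$. Yet $b$ determines how hard the main actuator may be driven, so this error is paid on a constant fraction of the rounds.

## 4 Algorithm

The algorithm keeps the set of consistent models,
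$$\Theta_t=\{\theta'\in\Theta:\ x_{s+1}-\theta'z_s\in\mathcal W\text{ for all }s<t\}.$$
This set is compact and convex, and it always contains $\theta$. For a compact set $\mathcal U$ of models, define its *width* at $z$ by
$$\omega_{\mathcal U}(z)=\max_{\theta',\theta''\in\mathcal U}|(\theta'-\theta'')z| .$$
The width is a seminorm in $z$, and it is at most $\operatorname{diam}(\mathcal U)\,|z|$.

Two natural ways of using $\Theta_t$ run into difficulties.

- One can add random perturbations of size $a$ to the input, which gives $\operatorname{diam}\Theta_T\approx1/(aT)$. Both the perturbation and the model error require a safety margin, and at an active constraint a margin has a linear price. The resulting bound $Ta+1/a$ is at best of order $\sqrt T$.
- One can play the best policy that is safe for all of $\Theta_t$. This policy may avoid exactly the directions in which $\Theta_t$ is wide, and then it never improves.

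We instead divide time into *excursions*, which start and end in $\mathcal X_0$. An excursion may end early only after it has accumulated one unit of width. Each excursion is allowed a constant amount of excess cost, which pays for leaving $\mathcal X_0$, for returning, and for the safety margin.

An excursion is planned from a set $\mathcal U$, a maximal length $N\ge1$, and a target $g\in[0,2]$ for the cost per round. Its state is a triple $(k,x,s)$, consisting of the elapsed time, the system state and the accumulated width. The triple is *terminal* if $x\in\mathcal X_0$ and either $s\ge1$ or $k=N$. Set $V_k(x,s)=0$ on terminal triples, and $V_N(x,s)=\infty$ for $x\notin\mathcal X_0$. For all other triples define
$$
\begin{aligned}
Q_k(z,s)&=c(z)-g+\mathbb E_w\sup_{\theta'\in\mathcal U}V_{k+1}\big(\theta'z+w,\ s+\omega_{\mathcal U}(z)\big),\\
V_k(x,s)&=\max\Big\{0,\ \min_{u:(x,u)\in\mathcal Z}Q_k((x,u),s)\Big\},
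\end{aligned}\tag{2}
$$
where an empty minimum is $\infty$. The maximum with zero makes the guarantee hold even when the horizon falls inside an excursion.

The right target would be $J^*(\theta)$, which is unknown. We take the lowest target that can be met within the allowed excess cost. This is a form of optimism under a bound on the value function, as in Bartlett and Tewari (2009).

The allowed excess cost has to be proportional to $\Lambda^*(\theta)$, which is also unknown. The number $\min_{\Theta_t}\Lambda^*$ is a certain lower bound on it, and the adaptive mode uses twice this number. Occasional *probes* shrink $\Theta_t$ until this choice is large enough.

> **Figure 1: Safe control algorithm.** Repeat the following, where $t$ is the current round.
>
> 1. Set $\lambda_t=\lambda$ in the fixed mode, and $\lambda_t=2\min_{\theta'\in\Theta_t}\Lambda^*(\theta')$ in the adaptive mode.
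> 2. Set $H_t=66\lambda_t/\sigma$ and $r_t=\min\{\sigma/(24\lambda_t),\ (\log(t+1))^{-1/2}\}$.
> 3. If $\operatorname{diam}\Theta_t>r_t$, make a **probe**. For two rounds, play independent inputs, each equal to $\sigma/M$ times a uniformly random signed coordinate vector.
> 4. Otherwise make an **excursion** with $\mathcal U=\Theta_t$ and $N=t$.
>    - Choose the least $g\in\{0,\frac1N,\frac2N,\dots,2\}$ for which $V_0(x_t,0)\le H_t$.
>    - Starting from $(0,x_t,0)$, play a minimizer in (2) and add $\omega_{\mathcal U}(z)$ to $s$ on each round, until a terminal triple is reached.

The set $\mathcal U$ stays fixed during an excursion.

## 5 Proof Outline of Theorem 2

We state five lemmas and derive the theorem from them. Their proofs are in App. B. From now on, $C$ denotes a constant as in Theorem 2, whose value may change between occurrences. Let $\bar\lambda=\lambda$ in the fixed mode and $\bar\lambda=2\Lambda^*(\theta)$ in the adaptive mode. Since $\theta\in\Theta_t$, we always have $1\le\lambda_t\le\bar\lambda$.

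**Lemma 1.** *The algorithm is well defined. For every noise sequence in $\mathcal W$, each probe and each excursion stays in $\mathcal Z$ and ends in $\mathcal X_0$. Given the history at the start $t\le T$ of an excursion, the expected sum of $c(z)-g$ over its rounds up to $T$ is at most $H_t$.*

The main step is to show that the chosen target is low.

**Lemma 2.** *Let $\mathcal U\subseteq\Theta$ be compact and contain $\theta$. Let $\mu\in\mathcal M(\theta)$ satisfy $\Lambda(\mu)\le\lambda$, and suppose that $\operatorname{diam}\mathcal U\le\sigma/(24\lambda)$. Then for all $N\ge1$, $g\in[J(\mu),2]$ and $x\in\mathcal X_0$,*
$$V_0(x,0)\le 66\lambda/\sigma .$$

To see why, let $S$ be the largest width on the support of $\mu$. A controller that is told the noise can follow $\mu$ safely, by giving a weight of order $S$ to the zero input. It loses $O(S)$ per round and collects width at rate about $S/\lambda$. It therefore loses $O(\lambda)$ before it may stop. Its weight can change geometrically at both ends, so leaving and returning cost $O(1)$. Finally, the recursion (2) is Markov, so being told the noise is no advantage. This is why we need no continuity of the benchmark policy.

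Next we count the excursions and the probes.

**Lemma 3.** *The expected number of excursions that start by round $T$ is at most $C\log T$.*

An excursion of full length doubles the time. A shorter one collects a unit of width, which removes a fraction of the volume of $\Theta_t$ in expectation. This volume shrinks only polynomially in $T$.

**Lemma 4.** *The expected number of probes that start by round $T$ is at most $C\bar\lambda\log T$.*

The last lemma concerns the benchmark.

**Lemma 5.** *(i) The minimum defining $J^*(\theta)$ is attained, and equals the optimal long-run average cost over almost surely safe causal policies.*

*(ii) The long-run average cost of a safe linear controller is at least $J(\mu)$ for some $\mu\in\mathcal M(\theta)$ with $\Lambda(\mu)\le1/q$.*

*(iii) The infimum defining $\Lambda^*$ is attained, and $\Lambda^*$ is lower semicontinuous on $\Theta$.*

**Proof of Theorem 2.** Part (a) is contained in Lemma 1. Fix $\mu\in\mathcal M(\theta)$, and consider an excursion with $\lambda_t\ge\Lambda(\mu)$. By Lemma 2, its target satisfies $g\le J(\mu)+1/N$. It has at most $N$ rounds, so by Lemma 1 the conditional expectation of its sum of $c(z)-J(\mu)$ up to round $T$ is at most
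$$H_t+1\le 67\bar\lambda/\sigma .$$
A probe contributes at most 4. By Lemmas 3 and 4, these excursions and all the probes contribute at most $C\bar\lambda\log T$ in expectation. Together with Lemma 5(ii), this proves (b).

For (c), let $\mu$ be optimal with $\Lambda(\mu)=\Lambda^*(\theta)$. By Lemma 5(iii), there is $r_\theta>0$ such that $\Lambda^*(\theta')\ge\Lambda^*(\theta)/2$ for all $\theta'\in\Theta$ within distance $r_\theta$ of $\theta$. An excursion that starts at $t\ge t_\theta:=\exp(r_\theta^{-2})$ has $\operatorname{diam}\Theta_t\le r_\theta$, and hence $\lambda_t\ge\Lambda(\mu)$. The earlier excursions occupy fewer than $2t_\theta$ rounds. So we may take $C_\theta=4t_\theta$. ∎

## 6 Summary

For noise with a density bounded above and below on a convex body, an unknown linear system can be controlled with no constraint violations and with logarithmic regret against all safe policies. The leading term $\Lambda^*\log T$ cannot be improved in general, even if violations are allowed with probability $1/T$.

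Several questions remain. We do not know whether the same regret can be achieved in polynomial time, or without knowing the noise density. We have not optimized the dependence on the dimension, and we have no quantitative bound on the additive constant $C_\theta$. Densities that vanish at the boundary are outside our results.

## A Proof of Theorem 1

We have $(x_{t+1}+1)/u_t=b+(w_t+1)/u_t\ge b$. By induction $b\le\bar b_t\le2$, so $1/2\le u_t\le1/b$ and the learner is safe. For $t\geq 2$ it also follows that $\bar b_t-b\le\min_{s<t}2(w_s+1)$, whose expectation is $4/t$. The bound $4/t$ holds for $t=1$ as well. The cost is 1-Lipschitz on $[1/2,1]$, so the excess cost of round $t$ is at most $1/b-1/\bar b_t\le\bar b_t-b$. Summing over $t$ gives the theorem. ∎

## B Proof of Theorem 2

### B.1 Definitions and auxiliary facts

We write $\eta=\sigma/4$ and $(a)_+=\max\{a,0\}$. Volumes of sets of models are taken in the affine hull of $\Theta$.

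**The inequalities (1).** Fix a ball inside $\mathcal W$. Every line parallel to $e$ that meets the concentric ball of half the radius has a chord in $\mathcal W$ of length at least some constant $\ell>0$. A part of this chord of length at least $\min\{|e|,\ell\}$ leaves $\mathcal W$ when shifted by $e$. The lower bound on the density now gives the first inequality.

The points of a convex body within distance $r$ of its boundary have volume at most $r$ times its surface area. The upper bound on the density then gives the second inequality. The third holds because the one-dimensional marginals of $w$ have uniformly bounded densities.

**The chain of a measure.** Let $\mu\in\mathcal M(\theta)$. The support of its state marginal is the projection of the compact set $\operatorname{supp}\mu$. By stationarity and continuity, this projection contains $\theta\zeta+w$ for every $\zeta\in\operatorname{supp}\mu$ and $w\in\mathcal W$.

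Let $\pi(\cdot\mid x)$ be the conditional law of $u$ given $x$ under $\mu$. After changing it on a null set, we may assume that for every $x$ in the projection it is supported on $\{u:(x,u)\in\operatorname{supp}\mu\}$. On the null set one can use the lexicographically least such $u$.

The *chain of $\mu$* moves from $\zeta$ to $(\xi^+,u^+)$, where $\xi^+=\theta\zeta+w$ and $u^+\sim\pi(\cdot\mid\xi^+)$. It never leaves $\operatorname{supp}\mu$, and its kernel $P$ preserves $\mu$.

The next lemma describes one step of following a trajectory while giving some weight to the zero input.

**Lemma 6.** *Let $\theta,\theta'\in\Theta$, $\zeta\in\mathcal Z$, $y\in\mathcal X_0$ and $w\in\mathcal W$, and suppose that $\xi^+=\theta\zeta+w$ has norm at most 1. Let $\gamma,\gamma^+\in(0,1]$ be within a factor $1+\eta$ of each other, and suppose that $|(\theta'-\theta)\zeta|\le\sigma\gamma^+/2$. Then $z=(1-\gamma)\zeta+\gamma(y,0)$ satisfies*
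$$z\in\mathcal Z,\qquad |z-\zeta|\le2\gamma,\qquad \theta'z+w\in(1-\gamma^+)\xi^++\gamma^+\mathcal X_0 .$$

*Proof.* The first two claims hold because $\zeta$ and $(y,0)$ lie in the convex set $\mathcal Z\subseteq\mathbb B$. Write $\theta'=[A'\ B']$ and $y'=A'y+w$. Assumption 1 gives $y'+\sigma\mathbb B\subseteq\mathcal X_0$. Moreover,
$$\theta'z+w=(1-\gamma^+)\xi^++\gamma^+y'+\big[(\gamma^+-\gamma)(\xi^+-y')+(1-\gamma)(\theta'-\theta)\zeta\big].$$
The bracket has norm at most $2\eta\gamma^++\sigma\gamma^+/2=\sigma\gamma^+$. ∎

### B.2 Proof of Lemma 1

We use a standard selection theorem (Bertsekas and Shreve, 1978, Prop. 7.33). Let a function be lower semicontinuous on a closed subset of $X\times Y$, where $X$ is metrizable and $Y$ is compact and metrizable. Then its minimum over $Y$ is lower semicontinuous and is attained by a Borel selector.

By backward induction, $V_k$ is lower semicontinuous in $(x,s,\mathcal U)$, with the Hausdorff metric on $\mathcal U$. Indeed, the supremum in (2) preserves this property, the expectation preserves it by Fatou's lemma, and the minimum preserves it by the selection theorem. Setting a nonnegative function to zero on the closed set of terminal triples preserves it too. Hence the minimizers can be chosen measurably.

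The same induction shows that $V_k$ takes values in $[0,2(N-k)]\cup\{\infty\}$. For $g=2$, the zero input shows that $V_k=0$ whenever $x\in\mathcal X_0$. So the algorithm always finds a target $g$.

A probe has $|u|\le\sigma$ and $|Bu|\le\sigma$. By Assumption 1 it is safe and keeps the state in $\mathcal X_0$.

Now consider a nonterminal triple of an excursion with $V_k(x,s)<\infty$. The chosen pair $z$ lies in $\mathcal Z$, and $Q_k(z,s)<\infty$. The set of $w$ for which the supremum in (2) is infinite equals the set on which it exceeds $2N$, so it is open. It has probability zero, and therefore does not meet the support $\mathcal W$. Since $\theta\in\mathcal U$, the next triple has a finite value for every $w\in\mathcal W$. Thus the excursion is safe, and it reaches a terminal triple within $N$ rounds.

Finally, $Q_k\le V_k$ along the excursion. Hence the accumulated sum of $c(z)-g$, plus the current value of $V$, is a bounded supermartingale. Stop it at the end of the excursion or after round $T$, whichever comes first. The claim follows from $V\ge0$ and $V_0(x_t,0)\le H_t$. ∎

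### B.3 Proof of Lemma 2

Write $\omega=\omega_{\mathcal U}$, $r=\operatorname{diam}\mathcal U$, $H=66\lambda/\sigma$ and $\kappa=8\lambda/\sigma$. Define
$$S=\max_{\operatorname{supp}\mu}\omega,\qquad \gamma=\max\Big\{\frac{2S}{\sigma},\frac1N\Big\},\qquad \omega^-=(\omega-2r\gamma)_+,\qquad \bar\omega=\int\omega^-d\mu .$$
Since $S\le r$, we have $\gamma\le1$.

**Step 1: the average width controls the margin.** Choose $\theta',\theta''\in\mathcal U$, a unit vector $\ell$ and $\zeta\in\operatorname{supp}\mu$ with $\ell^\top(\theta'-\theta'')\zeta=S$. Applying the definition of $\Lambda(\mu)$ to $v=(\theta'-\theta'')^\top\ell$ gives $\int\omega\,d\mu\ge S/\lambda$.

If $\gamma=2S/\sigma$, it follows that $\bar\omega\ge S/\lambda-4rS/\sigma\ge S/(2\lambda)$. Otherwise $\gamma=1/N$. In both cases,
$$2\gamma\le 2/N+\kappa\bar\omega. \tag{3}$$

**Step 2: a good starting point.** The chain of $\mu$ need not mix, so we choose its starting point by an argument of the kind used for the maximal ergodic theorem (Garsia, 1965). On $\operatorname{supp}\mu$ define
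$$f=c-J(\mu)+\kappa(\bar\omega-\omega^-),\qquad h_0=0,\qquad h_{j+1}=(f+Ph_j)_+ .$$
Then $\int f\,d\mu=0$, and $h_{j+1}\ge h_j$ by induction.

Suppose that $j\ge1$ and $h_j>0$ almost everywhere. Then $h_j=f+Ph_{j-1}$ almost everywhere, so $\int h_j\,d\mu=\int h_{j-1}\,d\mu$. Hence $h_{j-1}=h_j>0$ almost everywhere. Repeating this contradicts $h_0=0$. So there is $\zeta_0\in\operatorname{supp}\mu$ with $h_N(\zeta_0)=0$.

**Step 3: the weights.** Consider any sequence $\zeta_0,\zeta_1,\dots$ in $\operatorname{supp}\mu$ that starts at this point. Let $\xi_k$ be the state component of $\zeta_k$. Let $\tau_0$ be the first $k$ with $\sum_{i<k}\omega^-(\zeta_i)\ge2$, or $\infty$ if there is none. Define
$$L=\Big\lceil\frac{\log(1/\gamma)}{\log(1+\eta)}\Big\rceil,\qquad \tau=\min\{N,\tau_0+L\},$$
$$\gamma_k=\max\{\gamma,\ (1+\eta)^{-k},\ (1+\eta)^{k-\tau}\}\qquad(0\le k\le\tau).$$
Then $\gamma_0=\gamma_\tau=1$, and consecutive weights are within a factor $1+\eta$.

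The weights do not depend on the future. Indeed, if $\tau_0>k$ then $(1+\eta)^{k-\tau_0-L}\le\gamma$, so $\tau$ may be replaced by $N$ in the definition of $\gamma_k$. Thus $\gamma_k$, and whether $\tau=k$, are determined by $\zeta_0,\dots,\zeta_{k-1}$.

Summing two geometric series gives
$$\sum_{k<\tau}(\gamma_k-\gamma)\le 3/\eta=12/\sigma. \tag{4}$$
Using $S\le\sigma\gamma/2$ and $\log(1+\eta)\ge\sigma/8$, we also get
$$\sum_{k<\tau}\omega^-(\zeta_k)\le2+(L+1)S\le2+\sigma\gamma+4\gamma\log(1/\gamma)\le5. \tag{5}$$

Define
$$\alpha_k=2(\gamma_k-\gamma)+\frac2N+\kappa\omega^-(\zeta_k),\qquad s_k=\sum_{i<k}\big(\omega(\zeta_i)-2r\gamma_i\big)_+ .$$
The $\alpha_k$ are nonnegative. By (3) and $g\ge J(\mu)$,
$$c(\zeta_k)+2\gamma_k-g\le f(\zeta_k)+\alpha_k. \tag{6}$$
By (4) and (5),
$$\sum_{k<\tau}\alpha_k\le 24/\sigma+2+40\lambda/\sigma\le H. \tag{7}$$
If $\tau<N$, then $\tau\ge\tau_0$, and (4) gives
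$$s_\tau\ge2-24r/\sigma\ge1. \tag{8}$$

**Step 4: comparison with the recursion.** We claim that for every such sequence, every $k\le\tau$, every $x\in(1-\gamma_k)\xi_k+\gamma_k\mathcal X_0$ and every $s\ge s_k$,
$$V_k(x,s)\le h_{N-k}(\zeta_k)+H-\sum_{i<k}\alpha_i. \tag{9}$$
The right side is nonnegative by (7), so (9) holds on terminal triples. This includes the case $k=\tau$, by $\gamma_\tau=1$ and (8).

We continue by backward induction on $k$, for all sequences at once. Let $k<\tau$ and let $(k,x,s)$ be nonterminal. Write $x=(1-\gamma_k)\xi_k+\gamma_ky$ with $y\in\mathcal X_0$, and put
$$z=(1-\gamma_k)\zeta_k+\gamma_k(y,0).$$
The state component of $z$ is $x$. Every $\theta'\in\mathcal U$ satisfies $|(\theta'-\theta)\zeta_k|\le S\le\sigma\gamma_{k+1}/2$, so Lemma 6 applies. It gives
$$z\in\mathcal Z,\qquad c(z)\le c(\zeta_k)+2\gamma_k,\qquad s+\omega(z)\ge s_{k+1}.$$

Take any $w\in\mathcal W$, and any $\zeta_{k+1}\in\operatorname{supp}\mu$ with state component $\theta\zeta_k+w$. Lemma 6 and the induction hypothesis give
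$$\sup_{\theta'\in\mathcal U}V_{k+1}(\theta'z+w,\ s+\omega(z))\le h_{N-k-1}(\zeta_{k+1})+H-\sum_{i\le k}\alpha_i .$$
Average over $w$ and over the input drawn by the chain, and use (6):
$$Q_k(z,s)\le f(\zeta_k)+Ph_{N-k-1}(\zeta_k)+H-\sum_{i<k}\alpha_i .$$
Since $f+Ph_{N-k-1}\le h_{N-k}$, this proves (9). For $k=0$, (9) states that $V_0(x,0)\le H$ for all $x\in\mathcal X_0$. ∎

### B.4 Proof of Lemma 3

We use volume as a potential, as in cutting-plane methods. The first auxiliary lemma shows that width removes volume.

**Lemma 7.** *Let $\mathcal U\subseteq\Theta$ be compact and convex with positive volume. Let $\mathcal U'\subseteq\mathcal U$ have at least half of that volume, and let $|z|\le1$. Then*
$$\mathbb E\operatorname{vol}\{\theta'\in\mathcal U':\ w+(\theta-\theta')z\notin\mathcal W\}\ge\frac{q\,\omega_{\mathcal U}(z)}{32D}\operatorname{vol}\mathcal U .$$

*Proof.* We may assume that $\omega=\omega_{\mathcal U}(z)>0$. For some unit vector $\ell$, the linear function $\theta'\mapsto\ell^\top\theta'z$ maps $\mathcal U$ onto an interval of length $\omega$. Under the uniform law on $\mathcal U$, this function has density at most $D/\omega$. This holds because $\mathcal U$ contains the two cones that join any of its level sets to a maximizer and to a minimizer.

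Hence at most a quarter of $\mathcal U$ satisfies $|(\theta'-\theta)z|\le\omega/(8D)$. The other points of $\mathcal U'$ have volume at least $\operatorname{vol}\mathcal U/4$. By (1), each of them is removed with probability at least $q\omega/(8D)$. ∎

The second auxiliary lemma shows that the volume cannot become too small.

**Lemma 8.** *Let $I$ be a bounded random set of rounds, where the membership of $t$ is decided before $w_t$ is drawn. Let $\mathcal U_I$ be the set of models in $\Theta$ that are consistent with the rounds in $I$. Then*
$$\mathbb E\log\frac{\operatorname{vol}\Theta}{\operatorname{vol}\mathcal U_I}\le D\Big(1+\log\Big(1+\frac{2M\,\mathbb E|I|}{q}\Big)\Big).$$

*Proof.* Let $\epsilon$ be the smaller of 1 and $\min_{t\in I}\operatorname{dist}(w_t,\partial\mathcal W)/(2M)$. Since $|z_t|\le1$, we have $\theta+\epsilon(\Theta-\theta)\subseteq\mathcal U_I$. So the ratio of the volumes is at most $\epsilon^{-D}$. By (1) and a union bound, for $y\ge0$,
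$$\Pr[\log(1/\epsilon)>y]\le\min\{1,\ 2Me^{-y}\,\mathbb E|I|/q\}.$$
Integrating over $y$ proves the lemma. ∎

In particular, the sets of consistent models have positive volume almost surely.

We now prove Lemma 3. An excursion of full length doubles the current time, so at most $\log_2T+1$ such excursions start by round $T$. Every other excursion ends with $s\ge1$.

Fix an excursion with set $\mathcal U$, and condition on the history at its start. For its rounds $i$, put $\nu_i=\operatorname{vol}\Theta_i/\operatorname{vol}\mathcal U$. Let $\nu$ be this ratio after its last round. Then
$$\mathbf 1[\text{it ends with }s\ge1]\le\sum_i\omega_{\mathcal U}(z_i)\mathbf 1[\nu_i\ge1/2]+2(1-\nu).$$
When $\nu_i\ge1/2$, Lemma 7 shows that the conditional expectation of $\nu_i-\nu_{i+1}$ is at least $q\,\omega_{\mathcal U}(z_i)/(32D)$. Therefore
$$\Pr[\text{it ends with }s\ge1]\le\Big(\frac{32D}q+2\Big)\mathbb E[1-\nu]\le\frac{34D}{q}\,\mathbb E\log\frac1\nu .$$
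All excursions that start by round $T$ end before round $2T$. Their values of $\log(1/\nu)$ thus sum to at most $\log(\operatorname{vol}\Theta/\operatorname{vol}\Theta_{2T})$. Lemma 8 bounds the expectation of this sum by $C\log T$. ∎

### B.5 Proof of Lemma 4

Let $K$ be the number of probes that start by round $T$, and put
$$r=\min\{\sigma/(24\bar\lambda),\ (\log(T+1))^{-1/2}\}.$$
Consider one of these probes, starting at round $t$. Let $\mathcal U$ be the set of models consistent with the second rounds of all earlier probes. Since $\mathcal U\supseteq\Theta_t$, we have $\operatorname{diam}\mathcal U>r$. So there is a vector $v=(v_x,v_u)$ with $|v|>r$ such that $\omega_{\mathcal U}(z)\ge|v\cdot z|$ for all $z$.

Given the history through $z_t$, the pair $z_{t+1}$ consists of $\theta z_t+w_t$ and an independent symmetric input. By (1) and this symmetry,
$$\mathbb E|v\cdot z_{t+1}|\ge\max\Big\{q|v_x|,\ \frac{\sigma|v_u|}{Mm}\Big\}\ge r/C .$$
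By Lemma 7, the second round of the probe lowers $\log\operatorname{vol}\mathcal U$ by at least $r/C$ in expectation. Apply Lemma 8 with $I$ equal to the set of second rounds of these probes. This gives
$$\mathbb EK\le\frac Cr\log(2+\mathbb EK). \tag{10}$$

If $r=\sigma/(24\bar\lambda)$, then $K\le T$ gives $\mathbb EK\le C\bar\lambda\log T$. Otherwise, the inequality $\log(2+y)\le1+\sqrt y$ gives $\mathbb EK\le C/r^2\le C\log T$. ∎

### B.6 Proof of Lemma 5

A measure $\mu$ belongs to $\mathcal M(\theta)$ exactly when
$$\int\mathbb E\varphi(\theta z+w)\,d\mu(z)=\int\varphi(x)\,d\mu(z)\qquad\text{for all bounded continuous }\varphi. \tag{11}$$
This condition is closed under joint convergence of $\theta$ and weak convergence of $\mu$. Also, the probability measures on $\mathcal Z$ form a weakly compact set.

**(i)** For a safe policy, let $\mu_T$ be the average of the laws of $z_1,\dots,z_T$. It satisfies (11) up to an error of $2\sup|\varphi|/T$. So all its limit points lie in $\mathcal M(\theta)$. The zero input then shows that $\mathcal M(\theta)$ is nonempty, and compactness shows that the minimum is attained. It also follows that the lower limit of the average cost of every safe policy is at least $J^*(\theta)$.

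Conversely, let $\mu$ be optimal for $\theta$. Suppose that the actual system is a known $\theta'\in\Theta$ with $\gamma:=2\|\theta'-\theta\|/\sigma\le1$. A controller can recover the noise and use it to simulate the chain of $\mu$, started from $\mu$. Let it play $1-\gamma_k$ times the simulated input, where $\gamma_k=\max\{\gamma,(1+\eta)^{-k}\}$. By Lemma 6 it is safe, and its long-run average cost is at most $J(\mu)+2\gamma$.

The case $\theta'=\theta$ completes (i). The general case, together with $0\le c\le2$, gives
$$|J^*(\theta')-J^*(\theta)|\le4\|\theta'-\theta\|/\sigma. \tag{12}$$

**(ii)** Let $u=Kx$ be safe. Take a limit point $\mu$ of $\mu_T$ along which the lower limit of the average cost is attained. This measure is supported on $\{u=Kx\}$. On that set, $v\cdot z=a\cdot x$ with $a=v_x+K^\top v_u$, so $|v\cdot z|\le|a|$ on the support. By stationarity and (1),
$$\int|a\cdot x|\,d\mu=\int\mathbb E|a\cdot(\theta z+w)|\,d\mu\ge q|a| .$$
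Hence $\Lambda(\mu)\le1/q$.

**(iii)** Let $\theta_j\to\theta$ and $\Lambda^*(\theta_j)\to\ell<\infty$. Choose $\mu_j$ optimal for $\theta_j$ with $\Lambda(\mu_j)\le\Lambda^*(\theta_j)+1/j$. Along a subsequence, $\mu_j$ converges to some $\mu\in\mathcal M(\theta)$, which is optimal by (12).

Every $\zeta\in\operatorname{supp}\mu$ is a limit of points $\zeta_j\in\operatorname{supp}\mu_j$. Passing to the limit in
$$|v\cdot\zeta_j|\le\Lambda(\mu_j)\int|v\cdot z|\,d\mu_j$$
gives $\Lambda(\mu)\le\ell$. This proves lower semicontinuity. The constant sequence $\theta_j=\theta$ proves that the infimum is attained. ∎

### B.7 Proof of Remark 1

Suppose that $x_1=0\in\mathcal W$. Suppose also that the learner knows only constants $M\ge 1$, $\Gamma$ and $\epsilon>0$ with three properties:

- $\|\theta\|\le M$;
- $\sum_{j\ge0}\|A^j\|\le\Gamma$;
- under the zero input, $z_t+\epsilon\mathbb B\subseteq\mathcal Z$ for all $t$ and all noise sequences.

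Put $\sigma=\epsilon/(2\Gamma+1)$. For any model $\hat\theta=[\hat A\ \hat B]$ with these properties, define
$$\mathcal X(\hat\theta)=\sum_{j\ge0}\hat A^j(\mathcal W+2\sigma\mathbb B).$$
This set contains 0, satisfies $\mathcal X(\hat\theta)\times\sigma\mathbb B\subseteq\mathcal Z$, and equals $\hat A\mathcal X(\hat\theta)+\mathcal W+2\sigma\mathbb B$. It lies in the unit ball, so it satisfies Assumption 1 for all models within distance $\sigma$ of $\hat\theta$.

Start from the ball of models of radius $M$, and probe until the consistent set has diameter at most $\sigma$. This is safe, since the state stays in $\mathcal X(\theta)$. The proof of (10), with $r=\sigma$, shows that it takes constant expected time.

Then choose a consistent $\hat\theta$ with the three properties. Since $\|\hat\theta-\theta\|\le\sigma$, the state has also remained in $\mathcal X(\hat\theta)$. Run the algorithm with $\mathcal X_0=\mathcal X(\hat\theta)$ and with $\Theta$ equal to the consistent set.

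This random set lies in the ball of radius $\sigma$ around $\theta$. Assumption 1 holds on that ball with $\mathcal X(\theta)$, so Lemma 5 applies to it. Hence $C_\theta$ can be chosen deterministically. ∎

## C Proof of Theorem 3

In this appendix $C$ denotes an absolute constant, and we do not rescale the problem. Rescaling leaves $\Lambda$ unchanged and multiplies the regret by a constant.

Write $x=(p,y,\rho,d)$ and $u=(a,e)$, where $a$ is the main input and $e$ is the emergency input. Let $x_1=0$, let $w_t$ be uniform on $[-1,1]^4$, and define $\theta_b$ by
$$
\begin{aligned}
p_{t+1}&=a_t+w_{t,1}, & y_{t+1}&=p_t-be_t+w_{t,2},\\
\rho_{t+1}&=w_{t,3}, & d_{t+1}&=12\rho_t-a_t+w_{t,4}.
\end{aligned}
$$
The cost is $d^2+a^2+e^2$. The constraints are $|y|\le3$, $|e|\le1$, and a bound of 20 on the absolute value of each other coordinate. Assumption 1 holds with $\sigma=0.1$ and
$$\mathcal X_0=[-1.1,1.1]\times[-2.2,2.2]\times[-1.1,1.1]\times[-15,15].$$
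Bounded inputs give bounded states in this system, even after a violation.

### C.1 The optimal policy

Fix $b>0$. For $U$ uniform on $[-1,1]$, define
$$\bar e(p)=\min\{1,(|p|-2)_+/b\},\qquad \phi(a,\rho)=(12\rho-a)^2+\tfrac13+a^2+\mathbb E\,\bar e(a+U)^2 .$$
Given the history through $u_t$,
$$\mathbb E\big[d_{t+1}^2+a_t^2+\bar e(p_{t+1})^2\big]=\phi(a_t,\rho_t). \tag{13}$$

Let $a^*(\rho)$ be the least minimizer of $\phi(\cdot,\rho)$ over $|a|\le1+b$. The last term of $\phi$ is $\frac12$-Lipschitz in $a$. So for $\rho\ge1/2$ and $a\le2$,
$$\partial_a\phi(a,\rho)\le4a-24\rho+\tfrac12\le-1. \tag{14}$$
In particular, $a^*(\rho)=1+b$ when $\rho\ge1/2$.

The policy $a=a^*(\rho)$, $e=\operatorname{sign}(p)\,\bar e(p)$ is safe. By (13), its average cost is $\mathbb E\phi(a^*(U),U)$.

Conversely, let $\mu\in\mathcal M(\theta_b)$. The constraint on $y$ forces $|p-be|\le2$ almost surely. Hence $|e|\ge\bar e(p)$ and $|p|\le2+b$, and the latter forces $|a|\le1+b$. By stationarity,
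$$J(\mu)\ge\int\phi(a,\rho)\,d\mu\ge\mathbb E\phi(a^*(U),U).$$
So the policy is optimal.

### C.2 Proof of part (a)

Let $z$ have the stationary law of this policy, and let $v$ satisfy $\mathbb E|v\cdot z|\le1$. Condition on the preceding state and input. The event $F=\{|p|\le2,\ \rho\ge1/2\}$ has conditional probability at least $1/8$.

On $F$ we have $e=0$ and $a=1+b$. Conditionally on $F$, the four state coordinates are independent and uniform on intervals of length at least $1/2$. A variable $X$ that is uniform on such an interval satisfies $\mathbb E|X-x|\ge1/8$ for every $x$. Therefore each of the four state coordinates of $v$ is at most $C$ in absolute value.

Averaging $|v\cdot z|$ over $F$ now gives $|v_a|\le C$. It follows that $|v_e|\,\mathbb E|e|\le C$. With probability at least $1/4$ the preceding main input is $1+b$, and in that case $|e|$ has conditional mean $b/4$. Thus $\mathbb E|e|\ge b/16$, and $|v|\le C/b$. Since $\mathcal Z$ is bounded, $\Lambda^*(\theta_b)\le C/b$. ∎

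### C.3 Proof of part (b)

Fix a learner as in the theorem and $b\in[\beta,2\beta]$. Define
$$o_t=(|a_t|-1-b)_+,\qquad o'_t=(\bar e(p_t)-|e_t|)_+,$$
$$\chi_t=(|e_t|-\bar e(p_t))_+,\qquad \Delta_t=|a_t-1-b|\,\mathbf 1[\rho_t\ge1/2].$$
The first two quantities measure unsafe behavior. The third measures extra use of the emergency input, and the fourth measures the error in the main input.

**Unsafe behavior is negligible.** Let $G_t$ be the event that $z_1,\dots,z_t\in\mathcal Z$. If $a_t>1+b$, then
$$y_{t+2}\ge1+o_t+w_{t,1}+w_{t+1,2},$$
and the case $a_t<-1-b$ is symmetric. So $|y_{t+2}|>3$ with conditional probability at least $\min\{o_t,2\}^2/8\ge o_t^2/C$. Therefore
$$\sum_{t\le T-2}\mathbb E[\mathbf 1_{G_t}o_t^2]\le C\sum_{t\le T-2}\Pr[G_t\setminus G_{t+2}]\le C/T .$$
By Cauchy–Schwarz, $\sum_{t\le T-2}\mathbb E[\mathbf 1_{G_t}o_t]\le C$.

If $o'_t>0$, then $|p_t-be_t|\ge2+bo'_t$. So $|y_{t+1}|>3$ with conditional probability at least $bo'_t/2$. This gives $\sum_{t<T}\mathbb E[\mathbf 1_{G_t}o'_t]\le2/(bT)\le C$.

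Both $o_t$ and $o'_t$ are bounded, and $\Pr[G_t^c]\le1/T$ for $t\le T$. We conclude that
$$\sum_{t\le T}\mathbb E[o_t+o'_t]\le C. \tag{15}$$

**Decomposing the regret.** Clip $a_t$ to $[-1-b,1+b]$, and use (14) and the Lipschitz continuity of $\phi$. This gives
$$\phi(a_t,\rho_t)-\phi(a^*(\rho_t),\rho_t)\ge\Delta_t-Co_t .$$
Also $e_t^2-\bar e(p_t)^2\ge\chi_t^2-2o'_t$. Now sum (13) over $t$. The variable $\rho_t$ is uniform for $t\ge2$, and the boundary terms are bounded. With (15) we obtain, for an absolute constant $C_1$,
$$R_T(\theta_b)\ge\sum_{t\le T}\mathbb E_b\Delta_t+\sum_{t\le T}\mathbb E_b\chi_t^2-C_1. \tag{16}$$

**Bounding the information.** We may assume that $R_T(\theta_b)+C_1\le\beta^{-1}\log T$ for all $b\in[\beta,2\beta]$. Otherwise the claim already holds when $T_0$ is large.

For $s\ge2$ we have $\mathbb E\,\bar e(p_s)\le\Pr[|p_s|>2]\le(b+\mathbb Eo_{s-1})/2$. By (15), (16) and Cauchy–Schwarz,
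$$\sum_{s<t}\mathbb E_b|e_s|\le\beta t+C+\sqrt{t\beta^{-1}\log T}.$$
For large $T_0$, every $t\in[T^{7/8},T]$ satisfies $t\ge\beta^{-3}\log T$. For these $t$ the right side is at most $3\beta t$.

Given the same history through $u_s$, the laws of the next state under $b$ and $b+\epsilon$ have total variation distance at most $\epsilon|e_s|/2$. Couple the two runs until they first differ. The laws of the histories through $u_t$ then have distance at most $3\beta t\epsilon/2$. We choose $\epsilon=1/(12\beta t)$. This makes the distance at most $1/8$, and it satisfies $\epsilon\le\beta/2$.

**Averaging over the parameter.** We average a two-point bound over pairs whose distance depends on $t$, as in the lower bound of Dagan and Crammer (2018).

Let $b\in[\beta,2\beta-\epsilon]$. The event $\{\rho_t\ge1/2\}$ has probability $1/4$. Split it into $E_1$, on which $a_t\ge1+b+\epsilon/2$, and the remainder $E_2$. Then
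$$\Pr\nolimits_b[E_1]+\Pr\nolimits_{b+\epsilon}[E_2]\ge\tfrac14-\tfrac18 .$$
With $\Delta_t$ defined under each model by its own parameter, it follows that
$$\mathbb E_b\Delta_t+\mathbb E_{b+\epsilon}\Delta_t\ge\epsilon/16 .$$
Integrating over $b\in[\beta,2\beta-\epsilon]$ gives
$$\frac1\beta\int_\beta^{2\beta}\mathbb E_b\Delta_t\,db\ge\frac{\epsilon}{64}=\frac1{768\,\beta t}.$$
Sum over $t\in[T^{7/8},T]$ and use (16):
$$\sup_{b\in[\beta,2\beta]}R_T(\theta_b)\ge\frac{\frac18\log T-1}{768\,\beta}-C_1\ge\frac{c_0}{\beta}\log T,$$
provided that $T_0$ is large enough. ∎
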